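# Interpolated Rankings Can Reverse the Ranking Game for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ranking game of Sikchi et al. (2023) fits a reward that prefers the expert to the agent. Its main experimental variant also fits the reward to time-aligned interpolations of their trajectories. We ask what an equilibrium of this variant guarantees. We show that the interpolants can cancel the original ranking exactly, or reverse it, so that *every* function fitting the data better than a constant prefers the agent. For every interpolation scheme, we determine how far the agent can then be from the expert in total variation. For the published hyperparameters the answer is 1. With evenly spaced targets and one to five interpolants, the worst-case distances at equilibrium are 0, 0.373, 0.580, 0.848 and 1. With two or more such interpolants, a constant fitted reward certifies the expert's mean and covariance and nothing else. Regressing reward differences instead of reward values restores the imitation guarantee.

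## 1 Introduction

Adversarial imitation learning rests on a short argument. If the agent's visitation differs from the expert's, the fitted reward gives the expert a higher return, so the agent is not yet optimal. An equilibrium must therefore imitate. Sikchi et al. (2023, Theorem 4.1) prove a quantitative form of this argument for their ranking game, which regresses the reward to a low value on agent states and a high value on expert states.

Their locomotion results use an augmented game, called *auto*. It takes convex combinations of an agent trajectory and an expert trajectory, time step by time step, and assigns them intermediate targets. The authors note that extra rankings may loosen their bound, and they expect easier policy optimization to compensate.

We ask a more basic question. **Does a reward fitted to rankings generated from "agent ⪯ expert" still satisfy that ranking, and if not, what does it certify?** One might expect no trouble, since the interpolants are determined by the two trajectories and are all labelled consistently with the original preference.

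Our main result is that the interpolants can nevertheless turn the preference into its exact opposite. This happens with deterministic trajectories on a line, with no sampling error, and for all reward architectures at once. In summary, we obtain:

1. the exact range of distances at which cancellation or reversal occurs (Theorem 4.1);
2. the exact worst equilibrium for evenly spaced targets (Theorem 4.2);
3. a characterization of the true rewards that remain certified, and of the analytic reward spaces that are safe to use (Theorems 4.3 and 4.4);
4. a loss on the same interpolants whose equilibria do imitate (Proposition 4.5).

## 2 Related Work

**Guarantees for Imitation Games**: Equilibrium analyses of adversarial imitation (Ho & Ermon, 2016; Swamy et al., 2021) and of the plain ranking game use a loss that compares the agent directly with the expert. They do not cover labelled interpolants. Sikchi et al. (Appendix D.6) point out that their augmented loss need not preserve the order of a chain of behaviors, and test this on random visitations. They leave open what happens for a chain actually produced by interpolation. Kim et al. (2026) give counterexamples for a different estimator, which learns from ranked suboptimal demonstrations.

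**Failures of Mixup**: Trajectory interpolation is a form of mixup (Zhang et al., 2018). Guo et al. (2019) observed that mixed labels can conflict with real ones, and Liu et al. (2023) analyze the resulting label noise. The closest work is that of Chidambaram et al. (2022). They construct collinear datasets on which the mixup-optimal classifier misclassifies training points, and prove that it fits finite datasets without such collinearity. Oh & Yun (2023) prove consistency for linear classifiers on Gaussian classes.

Errors at individual points need not create a bad equilibrium, because a policy responds to average reward. We reverse the averages, do so for all models simultaneously, and find the sharp thresholds.

**Borrowed Ideas**: It is classical that linear functional equations along arithmetic progressions force polynomial solutions (Székelyhidi, 1982). Theorem 4.3 is an inequality in the style of Whitney (1957), and its last step is the doubling argument of Hyers (1941). Our replacement loss is least-squares ranking on differences (Jiang et al., 2011), and is a finite-difference relative of the Sobolev critic of Mroueh et al. (2018).

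## 3 Background

We consider MDPs with horizon $H$, states in $\mathbb R^d$, and possibly time-dependent transitions. As in the ranking game, a reward is a function of the state and does not see the time index. The visitation $\rho^\pi$ is the law of the state at a uniformly random time, and is assumed to have bounded support. The normalized return is $\rho^\pi(R)=\int R\,d\rho^\pi$. The expert is a policy of the MDP, with visitation $\rho^E$. We write $\mathrm{TV}=\sup_A|\rho^E(A)-\rho^\pi(A)|$.

**Interpolated Rankings**: A *scheme* with $n-1$ interpolants consists of rational weights $0=t_0<\dots<t_n=1$ and rational targets $0=k_0<\dots<k_n=1$. The *linear scheme* has $t_j=k_j=j/n$.

Draw an expert trajectory $x$, an agent trajectory $y$ and a uniform time $h$, all independently. Let $\rho_j$ be the law of
$$z_j=(1-t_j)\,y_h+t_j\,x_h .$$
Thus $\rho_0=\rho^\pi$ and $\rho_n=\rho^E$. With the top target normalized to 1, the auto loss of Sikchi et al. is
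$$SL(R)=\frac1{n+1}\sum_{j=0}^n\rho_j\big((R-k_j)^2\big).$$

**Equilibria**: A pair $(\pi,\hat R)$ is an equilibrium if $\hat R$ minimizes $SL$ over the reward class and $\pi$ is optimal for $\hat R$. In particular, $\rho^\pi(\hat R)\ge\rho^E(\hat R)$.

Two deterministic trajectories with $x_1=y_1$ and $x_h\ne y_h$ for $h>1$ define a *fork*. This is the deterministic MDP whose only decision, made at the first step, is which trajectory to follow.

## 4 What Interpolated Rankings Certify

### 4.1 Exact Cancellation and Reversal

Let $\bar k$ be the mean of the targets, and put $c_j=k_j-\bar k$ and $\sigma=\sum_jc_j\rho_j$. Expanding the square gives
$$(n+1)\big(SL(R)-SL(\bar k)\big)=\sum_j\rho_j\big((R-\bar k)^2\big)-2\sigma(R).\tag{1}$$
So a reward can improve on the best constant only if $\sigma(R)>0$. Without interpolants, $\sigma=\frac12(\rho^E-\rho^\pi)$, and any such reward prefers the expert.

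For rational $\theta\ge0$, call the agent and expert a **$\theta$-reversed pair** if
$$\sigma=\theta\,(\rho^\pi-\rho^E).$$
When $\theta=0$ we call the pair **blind**. Define
$$N_\pm=\sum_{0<j<n}\max(\pm c_j,0),\qquad \tau(\theta)=\min\left\{1,\ \frac{\max(N_+,N_-)}{\max(\bar k,1-\bar k)+\theta}\right\}.$$
A scheme is *active* if $\tau(0)>0$, that is, if $c_j\neq0$ for some $0<j<n$. Every scheme with at least two interpolants is active.

**Theorem 4.1.** (Sharp range of reversal) *Every $\theta$-reversed pair has $\mathrm{TV}\le\tau(\theta)$. For every $\delta>0$, some fork with states in $[0,1]$ is $\theta$-reversed and has $\mathrm{TV}\ge\tau(\theta)-\delta$.*

*Proof.* See Appendix A.3.

**Corollary 1.** (An equilibrium for every architecture) *For every active scheme and $\delta>0$, there are a deterministic MDP, a true reward $r$ with values in $\{0,1\}$, an optimal expert, and a policy $\pi$ such that:*

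- *$\rho^E(r)-\rho^\pi(r)\ge\tau(0)-\delta$;*
- *$\pi$ is the unique optimal policy for every function $R$ that satisfies $SL(R)<SL(\bar k)$ on the data generated by $\pi$.*

*Proof.* Apply Theorem 4.1 with a small $\theta>0$, and let $r$ indicate the states where $\rho^E>\rho^\pi$. By (1), $SL(R)<SL(\bar k)$ implies $\rho^\pi(R)>\rho^E(R)$. ∎

**Comments on Theorem 4.1**: The published hyperparameters give $\tau(0)=1$ (Section 5.2). The policy in Corollary 1 then earns almost none of the expert's return. An algorithm that alternates reward fitting with exact policy optimization never leaves this policy, with or without dataset aggregation.

A blind pair is a failure of a different kind. The constant $\bar k$ minimizes its loss, so the agent is at an equilibrium in *every* MDP containing the two trajectories. The fitted reward and the loss are the same as under perfect imitation of a deterministic expert.

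Neither phenomenon depends on the squared loss. For any loss $\Psi(R)-k_jR$, including cross-entropy on logits, the total loss is $\sum_j\rho_j(\Psi(R)-\bar kR)-\sigma(R)$. Beating the best constant again requires $\sigma(R)>0$.

### 4.2 The Worst Equilibrium

We next consider all equilibria, with unrestricted rewards. Let $p_j$ be the density of $\rho_j$ with respect to $\nu=\sum_i\rho_i$. The minimizer of $SL$ is $R^*=\sum_jk_jp_j$. Put $\ell_j=\max(k_j,1-k_j)$ and
$$F(T)=2T-1-\sum_{0<j<n}\ell_j+\frac1{n+1}\Big(\sqrt2\,(1-T)+\sum_{0<j<n}\sqrt{\ell_j}\Big)^2 .$$

**Theorem 4.2.** (Performance of the auto equilibrium) *For every scheme, agent and expert,*
$$\rho^E(R^*)-\rho^\pi(R^*)\ge F(\mathrm{TV}).$$
*For the linear scheme, the supremum of $\mathrm{TV}$ over all MDPs, experts and equilibria is the largest root of $F$ if $n\le5$, and is 1 if $n\ge6$. It is approached by forks.*

*Proof.* See Appendix A.4.

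| Number of interpolants | 0 | 1 | 2 | 3 | 4 | ≥ 5 |
|---|---|---|---|---|---|---|
| Blind pairs | 0 | 0 | 1/3 | 1/2 | 4/5 | 1 |
| All equilibria | 0 | 0 | 0.373 | 0.580 | 0.848 | 1 |

*Table 1: Worst-case total variation distance from the expert under the linear scheme. This is also the worst-case return gap for true rewards in $[0,1]$.*

### 4.3 Only Two Moments Survive

Set $m=2$ if $\sum_jc_jt_j(1-t_j)=0$, and $m=1$ otherwise. By symmetry, the linear scheme has $m=2$. Let $\mathcal P_m$ denote the polynomials of degree at most $m$ on $\mathbb R^d$. For a continuous true reward $r$, define
$$\Gamma_\theta(r)=\sup_{\theta\text{-reversed pairs}}|\rho^E(r)-\rho^\pi(r)|,\qquad \operatorname{dist}(r,\mathcal P_m)=\inf_{q\in\mathcal P_m}\ \sup_{\mathbb R^d}|r-q| .$$
Both quantities may be infinite.

**Theorem 4.3.** (Certified rewards) *For every active scheme and rational $\theta\ge0$, there is $\alpha>0$ such that, for every $d$ and every continuous $r:\mathbb R^d\to\mathbb R$,*
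$$\alpha\operatorname{dist}(r,\mathcal P_m)\le\Gamma_\theta(r)\le2\operatorname{dist}(r,\mathcal P_m).$$

*Proof.* See Appendix A.5.

**Theorem 4.4.** (Safe reward classes) *Fix an active scheme. Let the reward class $\mathcal F$ be a finite-dimensional space of real-analytic functions on $\mathbb R^d$ that contains the constants.*

*(a) If $\mathcal F\subseteq\mathcal P_m$, then every fitted reward satisfies $\rho^E(\hat R)\ge\rho^\pi(\hat R)$. At every equilibrium, $\rho^\pi(f)=\rho^E(f)$ for all $f\in\mathcal F$.*

*(b) If $\mathcal F\not\subseteq\mathcal P_m$ and $H\ge\dim\mathcal F+3$, then the following holds for Lebesgue-almost every expert trajectory $x\in(\mathbb R^d)^H$. There are agent trajectories $y$ arbitrarily close to $x$, with $y_1=x_1$, for which every fitted reward satisfies $\rho^\pi(\hat R)>\rho^E(\hat R)$.*

*Proof.* See Appendix A.6.

**Comments on Theorems 4.3 and 4.4**: Suppose that no function fits the data better than a constant. In the plain game this certifies the entire visitation. In the auto game with $m=2$, it certifies exactly the mean and covariance.

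Theorem 4.4 shows that, for the linear scheme, enlarging the reward class from quadratics to cubics already permits reversal. It also shows that reversal requires no special structure in the demonstration. Part (b) concerns how common reversal is, while Theorem 4.1 concerns how costly it can be.

### 4.4 A Loss That Keeps the Guarantee

The failures above arise because the interpolants enter the linear term of (1). Regressing increments makes that term telescope. With $w_j=k_j-k_{j-1}$, define
$$DL(R)=\sum_{j=1}^n\frac{\mathbb E\big(R(z_j)-R(z_{j-1})-w_j\big)^2}{w_j},\qquad \mathcal E(R)=\sum_{j=1}^n\frac{\mathbb E\big(R(z_j)-R(z_{j-1})\big)^2}{w_j}.$$
If $SL(R)=0$ then $DL(R)=0$, so both losses ask for the same ramp from agent to expert.

**Proposition 4.5.** (Guarantee for the difference loss) *Let the reward class be closed under multiplication by real scalars. Suppose $\hat R$ minimizes $DL$ up to $\epsilon_r$, and $\pi$ is optimal for $\hat R$ up to $\epsilon_\pi$. Then every $r$ in the class satisfies*
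$$|\rho^E(r)-\rho^\pi(r)|\le\sqrt{(2\epsilon_\pi+\epsilon_r)\,\mathcal E(r)}.$$
*For unrestricted rewards and the linear scheme, $\mathrm{TV}\le n\sqrt{2\epsilon_\pi+\epsilon_r}$.*

*Proof.* Write $g(R)=\rho^E(R)-\rho^\pi(R)$. Then $DL(R)=\mathcal E(R)-2g(R)+1$. For every real $s$,
$$1-2\epsilon_\pi\le DL(\hat R)\le s^2\mathcal E(r)-2s\,g(r)+1+\epsilon_r .$$
Optimize over $s$. For the last claim, indicator functions have $\mathcal E\le n^2$. ∎

## 5 Worked Examples

This section addresses three questions:

1. *Size*: Does exact cancellation occur in a small instance?
2. *Relevance*: Where does the published configuration fall?
3. *Cause*: What is the role of time alignment?

### 5.1 A Blind Pair on Nine States

Take the linear scheme with $n=3$ and $H=30$. Let $(y_h,x_h)$ run through

- $(a,a+3)$ for $a=0,\dots,5$, with multiplicities $3,3,4,4,3,3$;
- $(a+6,a)$ for $a=0,1,2$, with multiplicities $3,4,3$.

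The visit counts are as follows.

| State | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| Agent, target 0 | 3 | 3 | 4 | 4 | 3 | 3 | 3 | 4 | 3 |
| Target 1/3 | 0 | 3 | 3 | 4 | 7 | 7 | 6 | 0 | 0 |
| Target 2/3 | 0 | 0 | 6 | 7 | 7 | 4 | 3 | 3 | 0 |
| Expert, target 1 | 3 | 4 | 3 | 3 | 3 | 4 | 4 | 3 | 3 |

The average target in every column is exactly $1/2$, although $\mathrm{TV}=1/10$.

### 5.2 The Published Configuration

Sikchi et al. (Appendix C.1) use five interpolants and exponential shaping with temperature $-1$. With evenly spaced weights, this gives $k_j=(1-e^{-j/6})/(1-e^{-1})$.

After rounding these targets to three or more decimals, $N_+\approx0.582$ and $\bar k\approx0.568$. Hence $\tau(\theta)=1$ for all $\theta\le0.01$. Also $\sum_jc_jt_j(1-t_j)\approx0.032$, so $m=1$. A constant fitted reward then certifies only the mean.

### 5.3 The Role of Time Alignment

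Suppose instead that $U\sim\rho^E$ and $V\sim\rho^\pi$ are mixed independently, as in the state-based ablation of Sikchi et al. For the linear scheme, blindness then forces $\rho^\pi=\rho^E$.

To see this, project onto a line and suppose that the moments first differ at order $i$. With $V'$ an independent copy of $V$,
$$\mathbb E(tU+(1-t)V)^i=t^i(\mathbb EU^i-\mathbb EV^i)+\mathbb E(tV'+(1-t)V)^i .$$
The last term is symmetric under $t\mapsto1-t$, so it vanishes when summed against the $c_j$. Since $\sum_jc_jt_j^i>0$, the pair is not blind. Boundedly supported laws are determined by the moments of their projections, which proves the claim. For this scheme, nontrivial blind pairs are therefore a consequence of mixing in trajectory space.

## 6 Conclusion

Interpolated rankings change the equilibria of the ranking game. They can cancel or reverse the preference from which they were generated. With evenly spaced targets, two interpolants already reduce the certificate from the full visitation to two moments, and five remove every worst-case bound in total variation. Regressing increments along the same interpolants restores the guarantee.

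**Limitations**: These results do not contradict the experiments of Sikchi et al., and we do not show that training from a random initialization reaches a bad equilibrium. The extremal trajectories are long and irregular, and the constructions require a reward that does not see the time index. For nonlinear schemes with $\tau(0)<1$, Theorems 4.1 and 4.2 only bracket the worst equilibrium. We have not tested $DL$ empirically.

## A Theory

We first show that interpolated behaviors can approximate any list of distributions, up to relabelling states. We then show that a small residual can be cancelled exactly by a few extra time steps. The theorems follow from these two facts and the algebra behind the second.

Write $t_j=e_j/M$ with integers $0=e_0<\dots<e_n=M$. Fix $\theta$, and put $c_0'=c_0-\theta$, $c_n'=c_n+\theta$, and $c_j'=c_j$ otherwise. The $c_j'$ are increasing and sum to zero. A pair is $\theta$-reversed exactly when $\sum_jc_j'\rho_j=0$.

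A *plan* is a finitely supported measure $\mu$, with nonnegative rational weights, on pairs $(y,x)\in\mathbb Q^2$ with $y\ne x$. Let $\rho_j(\mu)$ be its image under $(y,x)\mapsto(1-t_j)y+t_jx$, and let
$$S\mu=\sum_jc_j'\rho_j(\mu).$$
The operator $S$ is linear and commutes with affine maps of the state space.

Every nonzero plan yields a fork. Multiply its weights by a large common denominator, list the pairs with multiplicity, prepend a common initial state, and rescale into $[0,1]$. The initial state contributes zero to $S$, and changes each normalized $\rho_j$ by $O(1/H)$. It therefore suffices to construct plans.

### A.1 Interpolants Can Realize Any List of Behaviors

**Lemma A.1.** (Universality) *Let $q_0,\dots,q_n$ be probability vectors on a finite set $\Omega$, and let $\eta>0$. There are a plan $\mu$ of mass 1 and disjointly supported probability measures $(\nu_\omega)_{\omega\in\Omega}$ on $\mathbb Z$ such that, for all $j$,*
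$$\Big\|\rho_j(\mu)-\sum_\omega q_j(\omega)\nu_\omega\Big\|_1\le\eta .$$

*Proof.* Give each integer $z$ an independent uniform colour $\chi(z)\in\Omega$. Put $f_j(z)=|\Omega|\,q_j(\chi(z))$, which is bounded and has mean 1. For $1\le a\le N^2$ and $1\le b\le N$, give the pair $(a,a+Mb)$ the weight
$$N^{-3}\prod_{i=0}^nf_i(a+e_ib).$$
Call this measure $\tilde\mu$. All implied constants below are independent of $N$.

For $MN<z\le N^2$,
$$\rho_j(\tilde\mu)(z)=\frac{f_j(z)}{N^2}\cdot\frac1N\sum_{b=1}^NW_b,\qquad W_b=\prod_{i\ne j}f_i\big(z+(e_i-e_j)b\big).$$
The points in each $W_b$ are distinct, so $W_b$ has mean 1. It is bounded, and it shares a point with at most $n^2$ of the $W_{b'}$. The average of the $W_b$ therefore has variance $O(1/N)$.

The remaining $O(N)$ points of $[1,N^2+MN]$ each carry mass $O(N^{-2})$. Hence
$$\mathbb E\,\big\|\rho_j(\tilde\mu)-N^{-2}f_j\mathbf 1_{[1,N^2]}\big\|_1=O(N^{-1/2}).$$
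The frequency of each colour in $[1,N^2]$ differs from $1/|\Omega|$ by $O(1/N)$ in expectation.

Fix a colouring for which the sum of all these errors is $O(N^{-1/2})$. Let $\nu_\omega$ be uniform on the points of colour $\omega$ in $[1,N^2]$. For large $N$, normalizing $\tilde\mu$ and approximating its weights by rationals gives $\mu$. ∎

### A.2 Exact Cancellation

Identify a finitely supported signed measure on $\mathbb Z$ with a Laurent polynomial, through $\delta_z\leftrightarrow X^z$.

**Lemma A.2.** (Dilations) *Let $G\in\mathbb Q[X^{\pm1}]$ be nonzero, with a zero of order exactly $s$ at 1. The ideal generated by $G(X^b)$, $b\ge1$, contains $(X^L-1)^s$ for some $L\ge1$.*

*Proof.* The ideal is principal, with some generator $g$. If $\zeta\ne0$ is a complex root of $g$, then every power $\zeta^b$ is a root of $G$. So $\zeta$ is a root of unity. Choose $L$ such that $\zeta^L=1$ for all these roots. At each of them, $G(X^L)$ vanishes to order exactly $s$, so $g$ vanishes to order at most $s$. Thus $g$ divides $(X^L-1)^s$. ∎

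Let $C(X)=\sum_jc_j'X^{e_j}$. A unit mass at the pair $(a,a+Mb)$ has image $X^aC(X^b)$ under $S$. Since $C(1)=0$,
$$C(X)=(X-1)B(X),\qquad B(X)=\sum_{i=0}^{M-1}\Big(\sum_{j:\,e_j>i}c_j'\Big)X^i .$$
The coefficients of $B$ are positive, because they are proper tail sums of an increasing sequence with sum zero. Substituting this factorization gives
$$(1+X)B(X^{-2})\cdot C(X)\;+\;X^2B(X)\cdot C(X^{-2})=0.\tag{2}$$

Both multipliers in (2) have nonnegative coefficients, with sums $2B(1)$ and $B(1)$. After normalization, (2) therefore describes a plan $\mu^\circ$ on integer pairs with $S\mu^\circ=0$. Under $\mu^\circ$, the difference $x-y$ equals $M$ with probability $2/3$ and $-2M$ with probability $1/3$.

**Lemma A.3.** (Bounded correction) *There is $K$, depending only on the scheme and $\theta$, with the following property. Every finitely supported signed measure $\xi$ on $\mathbb Q$, with rational weights and total mass zero, equals $S\mu$ for a plan $\mu$ of mass at most $K\|\xi\|_1$.*

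*Proof.* The first multiplier in (2) has a positive constant term. So $-C(X)$ is a nonnegative rational combination of the polynomials $X^aC(X^b)$, $b\ne0$. Substituting $X^b$ for $X$ and multiplying by $X^a$ shows the same for each $-X^aC(X^b)$. The cone generated by these polynomials therefore equals their linear span, which is an ideal.

Since $B(1)>0$, the zero of $C$ at 1 is simple. By Lemma A.2, the ideal contains $X^L-1$. Thus $\delta_L-\delta_0=S\mu_*$ for some plan $\mu_*$, whose mass we call $K$.

Every $\delta_v-\delta_u$ with distinct $u,v\in\mathbb Q$ is an affine image of $\delta_L-\delta_0$. It is therefore also the image under $S$ of a plan of mass $K$. Finally, $\xi$ is a nonnegative rational combination of such differences, with total weight $\|\xi\|_1/2$. ∎

### A.3 Proof of Theorem 4.1

We have $c_n'+N_+=|c_0'|+N_-$. Replacing $(t_j,c_j')$ by $(1-t_{n-j},-c_{n-j}')$ and exchanging the two trajectories preserves both the condition $\sum_jc_j'\rho_j=0$ and the value of $\mathrm{TV}$. We may therefore assume $c_n'\ge|c_0'|$. Then $N_-\ge N_+$, and $\tau:=\tau(\theta)=\min\{1,N_-/c_n'\}$.

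**Upper bound.** For a $\theta$-reversed pair and any set $A$,
$$c_n'\big(\rho_n(A)-\rho_0(A)\big)\le c_n'\rho_n(A)+c_0'\rho_0(A)=-\sum_{0<j<n}c_j\rho_j(A)\le N_- .$$

**Construction.** If $\tau=0$, use $\mu^\circ$. Otherwise take $\Omega=\{0,1\}$ and set

- $q_n(1)=\tau$;
- $q_j(1)=\tau c_n'/N_-$ for every $0<j<n$ with $c_j<0$;
- $q_j(1)=0$ for all other $j$.

Then $\sum_jc_j'q_j=0$, and $q_0$ and $q_n$ are at total variation distance $\tau$.

Lemma A.1 gives a plan $\mu$ with $\mathrm{TV}\ge\tau-\eta$ and $\|S\mu\|_1\le\eta\sum_j|c_j'|$. Lemma A.3 gives a plan $\mu'$ of mass $O(\eta)$ with $S\mu'=-S\mu$. The normalization of $\mu+\mu'$ is exactly $\theta$-reversed and has $\mathrm{TV}\ge\tau-O(\eta)$. Take $\eta$ small and pass to a fork. ∎

### A.4 Proof of Theorem 4.2

Sums over $j$ in this proof range over $0<j<n$.

**The inequality.** Put
$$g=|p_n-p_0|,\qquad o=2\min(p_0,p_n),\qquad W=\frac o2+\sum_j\ell_jp_j .$$
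The densities sum to 1, so $1-g=o+\sum_jp_j$. Where $p_n\ge p_0$ we have $1-R^*\le W$, and elsewhere $R^*\le W$. Therefore
$$(p_n-p_0)\Big(R^*-\frac12\Big)\ \ge\ \frac g2-W+(1-g)W\ \ge\ \frac g2-W+\Big(\frac o{\sqrt2}+\sum_j\sqrt{\ell_j}\,p_j\Big)^2,\tag{3}$$
where the second step is Cauchy–Schwarz.

Now integrate against $\nu$, which has mass $n+1$. With $T=\mathrm{TV}$, the integrals of $g$, $o$ and $p_j$ are $2T$, $2(1-T)$ and $1$. Applying Cauchy–Schwarz to the integral of the square gives the bound $F(T)$.

An equilibrium must therefore have $F(T)\le0$. Since $F$ is a convex quadratic, $T$ is at most its largest root.

**Sharpness for $n\le2$ and $n\ge6$.** For $n=1$ and $n=2$, we have $F=T^2$ and $F=2T^2/3$. For $n\ge6$, the indices $j=n-1,n-2$ give $N_+\ge1-3/n\ge1/2$. Hence $\tau(0)=1$, and Theorem 4.1 applies.

**Sharpness for $n=3,4,5$.** Write $s=1-T$ and
$$\kappa=\frac{n+1}{\sqrt2\,s+\sum_j\sqrt{\ell_j}}.$$
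Direct evaluation gives the following rounded values.

| $n$ | $(n+1)F$ | Largest root $T$ | $\kappa$ at that root |
|---|---|---|---|
| 3 | $2s^2-3.3812s+1.3333$ | 0.3735 | 1.588 |
| 4 | $2s^2-3.1010s+0.9495$ | 0.5801 | 1.649 |
| 5 | $2s^2-2.5586s+0.3426$ | 0.8481 | 1.689 |

Fix $T$ slightly below the root, so that $F(T)<0$ and $\kappa>\sqrt2$. Let $u=1/2$ if $n$ is even, and $u=0$ otherwise. Define $q_0,\dots,q_n$ on the following letters, with all unlisted masses zero:

- for each $0<j<n/2$, a letter with $q_j=1$ and $q_n=\kappa\sqrt{\ell_j}-1$;
- one letter with $q_0=s/2$ and $q_n=s/2+(\kappa/\sqrt2-1)(s+u)$, and with $q_{n/2}=1/2$ if $n$ is even;
- for each letter $\omega$ above, a mirror letter $\omega'$ with $q_i(\omega')=q_{n-i}(\omega)$ for all $i$.

The masses are nonnegative and total $n+1$. Each interior $q_j$ has mass 1, so by symmetry $q_0$ and $q_n$ do too. Their overlap is $s$, so their distance is $T$.

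Both steps of (3) are equalities at every letter, and the quantity being squared is the constant $1/\kappa$. The return gap of this list is therefore exactly $F(T)<0$.

It remains to transfer the list to a fork. On a discrete space, the gap is the sum over states of
$$\psi(a_0,\dots,a_n)=(a_n-a_0)\,\frac{\sum_{i=0}^nk_ia_i}{\sum_{i=0}^na_i},$$
where $a_i$ is the mass of $\rho_i$ at the state. This function is homogeneous of degree one, so spreading each letter $\omega$ over $\nu_\omega$ leaves the gap unchanged. Its partial derivatives are bounded by 2, so the gap is continuous in $\ell^1$. Lemma A.1 now gives a fork with a negative gap and with $\mathrm{TV}$ arbitrarily close to $T$. In that fork, $(\pi,R^*)$ is an equilibrium. ∎

### A.5 Proof of Theorem 4.3

Choose $t^*$ such that $c_j(t_j-t^*)>0$ whenever $c_j\ne0$. Then $\beta:=\sum_jc_jt_j=\sum_jc_j(t_j-t^*)>0$. For a function $\phi$ on $[0,1]$, define
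$$\Lambda[\phi]=\sum_jc_j\phi(t_j)-\beta\big(\phi(1)-\phi(0)\big).$$
This functional annihilates $1$ and $t$, and $\Lambda[t^2]=-\sum_jc_jt_j(1-t_j)$. If this last sum vanishes, then
$$\Lambda[t^3]=-\sum_jc_jt_j(1-t_j)(1+t_j)=-\sum_jt_j(1-t_j)\,c_j(t_j-t^*)<0,$$
because the scheme is active. Thus $\Lambda$ annihilates polynomials of degree at most $m$, and $\lambda:=\Lambda[t^{m+1}]\ne0$.

For any function $f$ and any pair of states $(y,x)$,
$$\sum_jc_j'f(z_j)=(\beta+\theta)\big(f(x)-f(y)\big)+\Lambda\big[t\mapsto f(y+t(x-y))\big].\tag{4}$$

**Upper bound.** Averaging (4) over a $\theta$-reversed pair shows that $\rho^E(q)=\rho^\pi(q)$ for every $q\in\mathcal P_m$. Hence $\Gamma_\theta(r)\le2\sup|r-q|$.

**Lower bound.** Assume $\Gamma_\theta(r)<\infty$. Let $G=\sum_zG_zX^z$ represent $\rho_n(\mu^\circ)-\rho_0(\mu^\circ)$. Its moments up to order $m$ vanish. By (4),
$$(\beta+\theta)\sum_zG_zz^{m+1}=-\lambda M^{m+1}\,\frac{2+(-2)^{m+1}}3\ne0 .$$
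So $G$ has a zero of order exactly $m+1$ at 1.

The image of $\mu^\circ$ under $z\mapsto u+zv$ is $\theta$-reversed for all $u,v\in\mathbb R^d$. Therefore
$$\Big|\sum_zG_z\,r(u+zv)\Big|\le\Gamma_\theta(r).$$
Lemma A.2 gives a finite identity $(X^L-1)^{m+1}=\sum_i\gamma_iX^{a_i}G(X^{b_i})$. Integrate $z\mapsto r(u+zv/L)$ against both sides. Writing $\Delta_vr(u)=r(u+v)-r(u)$, we obtain
$$|\Delta_v^{m+1}r(u)|\le D:=\Gamma_\theta(r)\sum_i|\gamma_i|\qquad\text{for all }u,v.$$

Subtract a constant so that $r(0)=0$.

- If $m=1$, taking $u=0$ gives $|r(2v)-2r(v)|\le D$. So $2^{-i}r(2^iv)$ converges uniformly to a function $q$ within $D$ of $r$.
- If $m=2$, the odd and even parts $r_o,r_e$ satisfy the same bound on third differences. Taking $u=-v$ gives $|r_o(2v)-2r_o(v)|\le D$ and $|r_e(2v)-4r_e(v)|\le D$. So $2^{-i}r_o(2^iv)+4^{-i}r_e(2^iv)$ converges uniformly to a function $q$ within $4D/3$ of $r$.

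In both cases, $q$ is continuous and $\Delta_v^{m+1}q=0$ for all $v$. Its mollifications have vanishing derivatives of order $m+1$, so they lie in $\mathcal P_m$. Their locally uniform limit $q$ then lies in $\mathcal P_m$ too. This proves the bound with $\alpha=3/(4\sum_i|\gamma_i|)$. ∎

### A.6 Proof of Theorem 4.4

By (1), every minimizer $\hat R$ over $\mathcal F$ satisfies the normal equations
$$\sum_j\rho_j\big((\hat R-\bar k)f\big)=\sigma(f)\qquad(f\in\mathcal F).$$
Taking $f=\hat R-\bar k$ gives $\sigma(\hat R)=\sum_j\rho_j((\hat R-\bar k)^2)$. Consequently,
$$\sigma(\hat R)\ge0,\quad\text{with equality only if }\sigma\text{ vanishes on }\mathcal F.\tag{5}$$

**Part (a).** By (4) with $\theta=0$, we have $\sigma=\beta(\rho^E-\rho^\pi)$ on $\mathcal P_m$. Both claims follow from (5).

**Part (b).** Take $\theta=1$. Let $1,f_1,\dots,f_p$ be a basis of $\mathcal F$, write $f=(f_1,\dots,f_p)$, and fix $f_*\in\mathcal F\setminus\mathcal P_m$. For displacements $v=(v_2,\dots,v_H)$, define
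$$J_xv=\sum_{h\ge2}Df(x_h)v_h\in\mathbb R^p,\qquad Q_x(v)=\sum_{h\ge2}D^{m+1}f_*(x_h)[v_h,\dots,v_h].$$

*Step 1: for almost every $x$, the map $J_x$ is onto and its kernel contains some $v$ with $Q_x(v)\ne0$.*

No nontrivial combination of $f_1,\dots,f_p$ is constant, so the vectors $Df(u)w$ span $\mathbb R^p$. Choose $x^0_2,\dots,x^0_{p+1}$ so that the ranges of the $Df(x_h^0)$ together span $\mathbb R^p$.

Next choose $u,w$ with $A:=D^{m+1}f_*(u)[w,\dots,w]\ne0$. Set $x^0_{p+2}=x^0_{p+3}=x^0_{p+4}=u$, and choose the remaining states arbitrarily. Let $v^0$ equal $2w,-w,-w$ at these three times, and zero elsewhere. Then $J_{x^0}v^0=0$, and $Q_{x^0}(v^0)=6A$ for both values of $m$.

For general $x$, write $J=J_x$ and put
$$v(x)=\det(JJ^\top)\,v^0-J^\top\operatorname{adj}(JJ^\top)\,Jv^0 ,$$
which lies in $\ker J$. The function $x\mapsto\det(JJ^\top)\,Q_x(v(x))$ is real-analytic and is nonzero at $x^0$. It is therefore nonzero almost everywhere.

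*Step 2: construction of the agent.*

Fix such $x$ and $v$. For trajectories $y$ with $y_1=x_1$, let
$$\Phi(y)=\sum_h\sum_jc_j'\,f\big((1-t_j)y_h+t_jx_h\big).$$
Then $\Phi(x)=0$, and $D\Phi(x)=-(\beta+1)J_x$ is onto. The implicit function theorem gives a curve $y(s)=x+sv+O(s^2)$ on which $\Phi=0$. Along this curve, $\sigma=\rho^\pi-\rho^E$ on $\mathcal F$.

Sum (4) for $f_*$ over $h$, and apply Taylor's theorem:
$$0=(\beta+1)\sum_h\big(f_*(x_h)-f_*(y_h(s))\big)+\frac{\lambda(-s)^{m+1}}{(m+1)!}\,Q_x(v)+O(|s|^{m+2}).$$
Hence $\sigma(f_*)\ne0$ for all sufficiently small $s\ne0$. By (5), every fitted reward satisfies $\rho^\pi(\hat R)-\rho^E(\hat R)=\sigma(\hat R)>0$. ∎
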